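# Timely Information at Posted Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction market rewards whoever trades first, and the race to be first can consume the whole value of the information. Schoenebeck, Yu and Yu removed the race by paying marginal contributions. Their mechanisms give up posted prices, need one report per person, and are guaranteed only to have one good equilibrium. We show that an ordinary constant-product market maker controls the race if its liquidity starts near zero and rises.

We consider a binary outcome, a principal with the exponential loss, and a Poisson population of heterogeneous agents with costly, conditionally independent signals. The principal knows nothing about the signals or their costs. The benchmark is the best symmetric centralized plan. Suppose each agent trades once. If information is needed by a deadline, *every* equilibrium is socially optimal. If its value decays, every equilibrium has social cost (delay plus effort) at most twice that of the best plan for half the population. No market scoring rule with a continuous, outcome-symmetric schedule beats the factor 2. With unlimited trades and accounts, both upper bounds hold up to an additive $\varepsilon$, at the price of $O(\log(1/\varepsilon))$ additional agents. We also obtain constant factors for the logarithmic and quadratic losses, and we construct equilibria under regularity conditions.

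## 1 Introduction

A spectator who relays a tennis score three seconds ahead of the broadcast can earn the full reward for that news. Society gains three seconds. When many people compete in this way, their spending on speed can approach the entire reward.

Schoenebeck, Yu and Yu [21] modeled this trade-off between the speed and the cost of information. They showed that a traditional prediction market can have zero welfare. Their remedies, the Fair Prediction Market (FPM) and the Marginal Value Prediction (MVP) Market, pay each agent the difference between the actual value of the forecast and its value without his report.

These mechanisms differ from markets in two ways. An agent's reward depends on reports made after his own, so he cannot be quoted a price. Participants must also be identified, since two accounts suffice for riskless profit (Section 3.2). It is natural to suspect that the arms race is unavoidable when anonymous traders are served in order at posted prices. We show that its cost can be held to a small constant factor.

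### 1.1 Our Contribution

Our mechanism is a constant-product market maker whose liquidity grows with the time value already lost. Being early then pays little, and a price that stays wrong becomes an ever larger prize. Agents may delay strategically, and we count that delay in the social cost.

Unless stated otherwise, the outcome is binary, the loss is exponential, signals are conditionally independent, the population is Poisson, and each agent trades once.

- **Single batch.** With a deadline, every Nash equilibrium is socially optimal among symmetric plans (Theorem 4.1).
- **Sequential.** With decaying value, every equilibrium costs at most twice the best symmetric plan for half the population. It is also never worse than having no market (Theorem 5.1).
- **Tightness.** No market scoring rule with a continuous, outcome-symmetric schedule beats 2. The ratio is unbounded for constant or falling liquidity. It is unbounded for all these markets if the benchmark may use the whole population (Theorem 3.1).
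- **Open markets.** If agents may trade repeatedly, bluff and use many accounts, the upper bounds hold with additive error $\varepsilon$ and $O(\log(1/\varepsilon))$ additional agents.
- **Other losses.** At the uniform prior, the factor is below $3.5$ for the logarithmic and quadratic losses, against plans for $2/7$ of the population. On any finite outcome space these losses have a bounded factor that depends on the prior (Theorem 5.2). If all agents chase the same piece of news, the factors 1 and 2 hold for every proper loss (Corollary 5.3).

**Scope.** The best MVP equilibrium is optimal, so our factor 2 is the price of posting prices. As in [21], the benchmark is symmetric. Our guarantees concern expected cost in equilibrium, and we do not bound the market maker's worst-case loss. Theorem 6.1 proves that equilibria exist for binary outcomes when latencies have no atoms after time zero, with two more conditions for open markets. We do not prove existence for Theorem 5.2 with more than two outcomes.

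### 1.2 Related Works

The closest work is [21], from which we take the problem and the two settings. We know of no earlier constant bound on the price of anarchy of a posted-price prediction market with costly speed and strategic timing.

Market scoring rules are due to Hanson [11]. The timing of trades is studied in [1, 6, 7] for signals that are given for free. Liquidity that *falls* over time has been used to discourage delay [6] and to reflect the falling value of information [9]. Nueve et al. [16] adapt liquidity by online learning. Moallemi, Robinson and Zhu [14] schedule it to meet a target loss under an exogenous price process. They also show that the constant-product maker loses a price-independent fraction of its value under a log-odds diffusion, a relative of our Lemma 2.1. The correspondence between this maker and a scoring rule is in [10]. Batch auctions [3] and auctions of time priority [5] address latency races by changing the order of service.

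Several of our ingredients are known elsewhere. Rising rewards have been proposed for software bugs [17], and preemption with privately known discoveries is analyzed in [2]. Uncoordinated entry is efficient in the models of Butters [4] and of Levin and Smith [13]. Matching payments to accumulated delay is the ski-rental principle [12]. The multiplicative property of the exponential loss comes from boosting [20]. Our proof uses randomized deviations in the manner of smoothness arguments [22], and resource augmentation in the manner of [19].

### 1.3 Outline

Section 2 gives the model and Section 3 the limits of existing designs. Sections 4 and 5 treat the two settings. Section 6 constructs equilibria and works out an example. The appendices prove existence and the lower bound.

## 2 Preliminaries

### 2.1 Information Structure

A principal wants to predict $Y\in\{0,1\}$, whose prior $\pi$ has full support. Time runs over $[0,1]$.

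There are finitely many agent types $\theta$. The number of agents of type $\theta$ is Poisson with mean $n_\theta>0$, independently across types and of $Y$. Let $N=\sum_\theta n_\theta$. At time 0 each agent privately picks one *source* from a finite menu $A_\theta$. We regard the menus as disjoint. A source $a$ has:

- a cost $c_a\ge0$;
- a latency $T$ with distribution function $F_a$, where nothing arrives with probability $1-F_a(1)$;
- a finitely valued signal with likelihood $f_a(\xi\mid y)$.

Latencies are independent of everything else, and signals are independent given $Y$. Every menu contains a free, uninformative *null source*. The effort levels of [21] are sources that differ in $c_a$ and $F_a$. The agents know the menus and the means $n_\theta$. The principal does not.

We write scores as losses. The *exponential loss* is the strictly proper loss
$$\ell(p,y)=\sqrt{p_{1-y}/p_y}.$$
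Let $L_0=\mathbb E\,\ell(\pi,Y)=2\sqrt{\pi_0\pi_1}\le1$. The *strength* of source $a$ is
$$\kappa_a=1-\sum_\xi\sqrt{f_a(\xi\mid0)f_a(\xi\mid1)}\in[0,1].$$
The *Bayes update* of a forecast $p$ by a signal $X$ is $p'_y\propto p_yf_a(X\mid y)$.

**Lemma 2.1.** *Let $p$ be any random forecast with $p_Y>0$, and let $X$ be independent of $p$ given $Y$. Then $\mathbb E[\ell(p',Y)\mid p,Y]=(1-\kappa_a)\,\ell(p,Y)$.*

*Proof.* Given $Y=y$, the update multiplies the loss by $\sqrt{f_a(X\mid1-y)/f_a(X\mid y)}$, whose mean is $1-\kappa_a$. ∎

The lemma does not require $p$ to be a correct posterior. This is what lets us handle manipulated prices.

### 2.2 The Mechanism Design Problem

Let $p(t)$ be the public forecast and $L(t)=\mathbb E\,\ell(p(t),Y)$. Let $C$ be the expected total spending on sources. Welfare is a constant minus the *social cost*, which is defined as follows.

- **Single batch model.** Each signal arrives at time 0 or never, and only the final forecast matters: $\mathrm{cost}=L(1)+C$.
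- **Sequential model.** $\mathrm{cost}=\int_0^1L(t)\,dt+C$.

The second formula covers any positive integrable time value function $h$ of [21]. Normalize its integral to 1, and measure time by the fraction of the integral that has elapsed.

A *$q$-plan* is a vector $\mu\ge0$ with $\sum_{a\in A_\theta}\mu_a\le qn_\theta$ for every $\theta$. Each agent of type $\theta$ is independently ordered to buy source $a$ with probability $\mu_a/n_\theta$, and all signals are pooled on arrival. The plan spends $K(\mu)=\sum_a\mu_ac_a$. By Lemma 2.1 and the Poisson generating function, its loss is
$$L_\mu(t)=L_0e^{-\Lambda(t)},\qquad\Lambda(t)=\sum_a\mu_a\kappa_aF_a(t).\tag{1}$$
Let $\mathrm{OPT}_q$ be the least social cost of a $q$-plan. Thus $\mathrm{OPT}_1$ is the symmetric centralized optimum.

### 2.3 Prediction Markets with Scoring Rules

The market has a public *liquidity schedule* $b(t)$ and opens at the price $\pi$. Whenever $b(t)>0$, an agent may move the price from its current value $p$ to any $p'$. His reward is
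$$b(t)\,[\ell(p,Y)-\ell(p',Y)].$$
Equivalently, a pool holds $b(t)\ell(p,y)$ shares of each outcome $y$ and accepts trades that preserve the product $b(t)^2$ of its holdings [10].

Trades are public and anonymous. Simultaneous traders are served in random order, and each sees the history when served. An agent's utility is his total reward minus the cost of his source. We consider two regimes, each with parameters $\varepsilon$ and $m$.

- **One-trade regime.** Each agent trades at most once, as in [21]. Here $\varepsilon=m=0$.
- **Open regime.** Agents may trade any finite number of times. Since trades are anonymous, this includes the use of several accounts. Here the designer picks $\varepsilon\in(0,1)$, and $m=\ln(1+1/\varepsilon)$.

An agent's *volume* is the sum of the absolute rewards of his trades. We require finite expected volume, which excludes doubling strategies. An *equilibrium* is a Nash equilibrium of the Poisson game [15]. It assigns a mixed strategy to each type so that play is well defined and no agent gains by deviating. We impose no refinement.

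Let $u_\theta\ge0$ be the equilibrium utility of type $\theta$, let $U=\sum_\theta n_\theta u_\theta$, and let $P$ be the expected total reward. We use two standard properties of Poisson populations [15].

**(P1)** From one agent's viewpoint, the other agents are distributed as the whole population. So until he trades, he sees the equilibrium price process. If his trading time has a density and is independent of that process, he almost surely ties with nobody, and the price he finds at time $t$ has expected loss $L(t)$.

**(P2)** The expectation of a sum over agents is the sum over types of $n_\theta$ times the expectation for one agent of that type. In particular, $U=P-C$.

## 3 Limitations of Existing Designs

### 3.1 Posted Prices

Take the uniform prior. A *posted-price market* pays $\ell_t(p,Y)-\ell_t(p',Y)$ for a trade at time $t$, where $\ell_t$ is any proper loss and may depend on earlier trades. Let $\delta_y$ be the point mass at $y$. Before the first trade, the prize for revealing the outcome is
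$$g(t)=\ell_t(\pi,y)-\ell_t(\delta_y,y).$$
Call the market *regular* if $g$ is deterministic, independent of $y$, continuous on $[0,1]$ and positive on $(0,1)$.

**Theorem 3.1.** *Consider the sequential model in the one-trade regime. Let the principal have any proper loss that vanishes at the truth and is finite and positive at $\pi$. For every regular posted-price market and every $q\in(0,1]$, the supremum of $\mathrm{cost}/\mathrm{OPT}_q$ over instances and equilibria is at least 2. It is infinite if $g(0)>0$ or if $q=1$.*

The proof is in Appendix B. Constant and discounted liquidity both have $g(0)>0$, so liquidity must rise from zero.

### 3.2 Marginal Payments

FPM and MVP have two weaknesses. Neither contradicts [21], which asserts the existence of a good equilibrium with one report per agent.

**Bad equilibria.** Take the uniform prior and the strictly proper loss
$$1-4z^3+3z^4=(1-z)^2(1+2z+3z^2)\le24\,\ell(p,y),\qquad z=2p_y-1.$$
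Its expected value at a correct posterior is $1-z^4$. Let the only informative source cost $\delta^3$ and immediately give a signal that is correct with probability $(1+\delta)/2$. A lone buyer contributes at most $\delta^4$, so it is an equilibrium for nobody to buy. This has cost 1.

In a large population, the plan with $\mu_a=\delta^{-5/2}$ costs at most $\delta^{1/2}+24\exp(-\delta^{-1/2}/2)$ by (1). This tends to 0 with $\delta$, so the ratio is unbounded. The cause is the nonconcave value of information [18]. Theorem 5.2 gives our market a constant ratio for this same loss.

**False names.** Under the logarithmic loss, let an uninformed agent submit two reports with log-likelihood ratios $\lambda$ and $-\lambda$. The forecast does not change. Let $w$ be the current log-odds of the true outcome, and let $\phi(w)=\ln(1+e^{-w})$. MVP pays the pair at the rate
$$\phi(w+\lambda)+\phi(w-\lambda)-2\phi(w).$$
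For finite $w$ this is positive and unbounded in $\lambda$. It is an arbitrage of the kind studied in [8].

## 4 Single Batch Model

### 4.1 Mechanism and Theorem

> **Mechanism 1 (Ramp Market).** Run the market of Section 2.3 with $b(t)=\varepsilon+t$.

**Theorem 4.1.** *In the single batch model, let $q=1-m/N\ge0$. Every equilibrium of the Ramp Market satisfies*
$$\mathrm{cost}\le\mathrm{OPT}_q+\varepsilon L_0.$$
*In the one-trade regime, every equilibrium has cost exactly $\mathrm{OPT}_1$.*

### 4.2 Proof

The following lemmas allow arbitrary latencies, and we reuse them in Section 5. Throughout, $b$ is continuous and piecewise linear, and
$$b(t)=\gamma(\varepsilon+t)\quad\text{on }[0,\tau]$$
for some $\gamma>0$ and $\tau\in(0,1]$. In the open regime, $b$ is positive on all of $[0,1]$.

**Lemma 4.2 (Early prices).** *In every equilibrium, $L$ is bounded, and for $s\le\tau$,*
$$\int_0^sL(t)\,dt\le sL_0+\frac{mU}{\gamma N}.$$

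**Lemma 4.3 (Budget).** *In every equilibrium, $P=b(0)L_0+\int_0^1b'(t)L(t)\,dt-b(1)L(1)$.*

**Lemma 4.4 (Scheduling).** *Let $\mu_a,w_a\ge0$, let $\Lambda(t)=\sum_a\mu_aw_aF_a(t)$, and suppose $\int_0^\tau e^{-\Lambda(t)}dt\le s<\tau$. For each $a$ with $\mu_aw_a>0$, there is a rule by which a buyer of $a$ either picks a time $\sigma_a\in(s,\tau)$ or abstains. The rule uses only his latency and private coins, and $\sigma_a$ never precedes his signal. Moreover,*
$$\sum_a\mu_aw_a\Pr[\sigma_a\in dt]=\frac{dt}{\varepsilon+t}\quad\text{on }(s,\tau).$$

**Lemma 4.5 (Competition).** *For every equilibrium and every $q$-plan $\mu$,*
$$\int_0^\tau L\le\int_0^\tau L_\mu+\frac{K(\mu)+(q+m/N)\,U}{\gamma}.$$

*Proof of Theorem 4.1.* By (P2) and Lemma 4.3,
$$\mathrm{cost}=L(1)+P-U\le\varepsilon L_0+\int_0^1L-U.$$
In this model $L_\mu$ is constant. Lemma 4.5 with $\gamma=\tau=1$ therefore gives $\int_0^1L\le L_\mu(1)+K(\mu)+U$ for every $q$-plan. This proves the bound.

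Conversely, the equilibrium's choice of sources is itself a 1-plan, and pooling all its signals can only lower the loss. Hence $\mathrm{cost}\ge\mathrm{OPT}_1$. ∎

*Proof of Lemma 4.2.* First take the one-trade regime, and fix $t$. Let $\ell_k$ be the realized loss after the first $k$ trades made by time $t$, or after all of them if there are fewer.

An agent who makes the $k$-th trade knows that it is the $k$-th. Given his information, its expected reward is almost surely nonnegative, since otherwise he would gain by canceling it on that event. As $b>0$, the trade does not increase the conditional expected loss. Summing over agents by (P2) gives $\mathbb E\ell_k\le\mathbb E\ell_{k-1}$. Fatou's lemma now gives $L(t)\le L_0$.

In the open regime, $\ell(p(t),Y)$ is at most $\ell(\pi,Y)$ plus the total volume divided by $\min b$. So $L$ is bounded. Some type has $u_\theta\le U/N$. Let an agent of that type take the null source and reset the price to $\pi$ at a time with density $1/(m(\varepsilon+t))$ on $[0,s]$. This density has mass at most 1, and he abstains with the remaining probability. By (P1) he earns $(\gamma/m)\int_0^s(L-L_0)$, which is therefore at most $U/N$. ∎

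*Proof of Lemma 4.3.* Let $R(t)=b(t)\ell(p(t),Y)$. Each trade lowers $R$ by its reward. Between trades, $R'=b'\,\ell(p(t),Y)$. Sum the changes in $R$ and take expectations. ∎

*Proof of Lemma 4.4.* Since $\Lambda$ is nondecreasing, $te^{-\Lambda(t)}\le s$ for $t\le\tau$. Hence
$$\Lambda(t)\ge\ln\frac ts\ge\ln\frac{\varepsilon+t}{\varepsilon+s}\qquad(s\le t\le\tau).\tag{2}$$
An agent whose signal arrives at time $T$ draws a *rank* $Z$ uniformly from $[\Lambda(T-),\Lambda(T)]$, where $\Lambda(0-)=0$. Weighted by $\mu_aw_a$ and summed over sources, the law of $T$ is $d\Lambda$. So the weighted law of $Z$ is Lebesgue measure on $[0,\Lambda(1)]$.

Define $\sigma$ by $\varepsilon+\sigma=(\varepsilon+s)e^Z$. The agent picks $\sigma$ if $s<\sigma<\tau$, and otherwise abstains. By (2) at $t=\tau$, the ranks cover the whole required range. A change of variables gives the stated density.

It remains to check that $\sigma\ge T$. This is clear if $T\le s$. If $T>s$, then (2) and a left limit give
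$$Z\ge\Lambda(T-)\ge\ln\frac{\varepsilon+\min(T,\tau)}{\varepsilon+s}.$$
So $\sigma\ge\min(T,\tau)$, and $\sigma\ge T$ whenever he picks $\sigma$. ∎

*Proof of Lemma 4.5.* Take $w_a=\kappa_a$ and $s=\int_0^\tau e^{-\Lambda}$, so that $sL_0=\int_0^\tau L_\mu$. If $s=\tau$, Lemma 4.2 suffices. Assume $s<\tau$.

For $a\in A_\theta$ with $\mu_a\kappa_a>0$, consider this deviation by one agent of type $\theta$. He buys $a$, waits until $\sigma_a$, applies the Bayes update to the price he finds, and never trades again. His trading time has a density, by Lemma 4.4. His volume has finite expectation, because $L$ is bounded. By (P1), Lemma 2.1 and the equilibrium condition,
$$\kappa_a\int_s^\tau b(t)L(t)\Pr[\sigma_a\in dt]\le c_a+u_\theta.$$
Multiply by $\mu_a$ and sum. The density $1/(\varepsilon+t)$ cancels against $b(t)=\gamma(\varepsilon+t)$, leaving
$$\gamma\int_s^\tau L\le K(\mu)+qU.$$
Add the bound of Lemma 4.2 on $[0,s]$. ∎

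## 5 Sequential Model

### 5.1 Mechanism and Theorem

> **Mechanism 2 (Tent Market).** Run the market of Section 2.3 with $b(t)=\varepsilon+\min(t,1-t)$.

Apart from $\varepsilon$, the liquidity is the smaller of the time value already lost and the time value remaining.

**Theorem 5.1.** *In the sequential model, let $q=\frac12-m/N\ge0$. Every equilibrium of the Tent Market satisfies*
$$\mathrm{cost}\le\min\{2\,\mathrm{OPT}_q,\ L_0\}+\varepsilon L_0.$$
*In the one-trade regime we also have $\int_0^1L+P\le L_0$, so the principal is in expectation no worse off than without a market.*

By Theorem 3.1, the optimal ratio to $\mathrm{OPT}_{1/2}$ among regular posted-price markets in the one-trade regime is exactly 2.

### 5.2 Intuition and Proof

While liquidity rises, the market pays out no more than the delay it has suffered, apart from its initial stake. In equilibrium, payments must cover effort. So the arms race can at most double the cost of delay.

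The delay is small because a slow market leaves money for outsiders. A good plan has gathered strength of order $\ln t$ by time $t$. That is enough to station one unit of strength in each interval over which liquidity grows by a factor $e$. If they deviated one at a time, these agents would together collect the market's delay cost.

*Proof of Theorem 5.1.* Lemma 4.3 gives $P\le\varepsilon L_0+\int_0^{1/2}L-\int_{1/2}^1L$. Hence
$$\mathrm{cost}+U=\int_0^1L+P\le\varepsilon L_0+2\int_0^{1/2}L.\tag{3}$$
Apply Lemma 4.5 with $\gamma=1$ and $\tau=1/2$. Since $2(q+m/N)=1$, the terms in $U$ cancel. Every $q$-plan therefore satisfies
$$\mathrm{cost}\le\varepsilon L_0+2\int_0^{1/2}L_\mu+2K(\mu).$$
The optimal plan gives the bound $2\,\mathrm{OPT}_q+\varepsilon L_0$, and the empty plan gives $L_0+\varepsilon L_0$. The last claim follows from (3) and Lemma 4.2. ∎

**Remark (fixed populations).** In a fixed finite population, the upper bounds hold for any equilibrium in which each type has an agent who takes the null source and never trades. Use these agents as the deviators. Their utility is zero, so the comparison then holds for every $\mu\ge0$ in (1).

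**Remark (coordinated teams).** Suppose all strengths are at most $\bar\kappa\in(0,1)$, and put $\rho=-\ln(1-\bar\kappa)/\bar\kappa$. A hand-picked team has loss
$$L_0\prod_i(1-\kappa_iF_i(t))\ge L_0\exp\Big(-\rho\sum_i\kappa_iF_i(t)\Big).$$
A plan with mass $\rho$ for each member thus matches its accuracy at $\rho$ times its spending. If the population admits that plan, our bounds hold against the team with an extra factor $\rho$. For binary signals with error rate $0.2$, we have $\rho<1.12$.

### 5.3 Other Losses and Outcome Spaces

Now let there be $d\ge2$ outcomes, and put $k=\binom d2$. The market uses the proper loss
$$\ell(p,y)=\sum_{y'\ne y}\sqrt{p_{y'}/p_y},$$
and again $L_0=\mathbb E\,\ell(\pi,Y)$. Social cost is measured by the principal's own proper loss $\ell^*$. Assume there are $A,\alpha>0$ such that, for all $p$ and all $y\ne y'$,
$$0\le\ell^*\le A\ell,\qquad\mathbb E_{Y\sim p}\,\ell^*(p,Y)\ge4\alpha\,p_yp_{y'}.\tag{4}$$
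By concavity of the left side, some $\alpha$ exists for every nonnegative strictly proper loss. The logarithmic and quadratic losses satisfy the first condition for every $d$. So does the loss of Section 3.2.

**Theorem 5.2.** *Assume (4), and set*
$$B=4\alpha\min_{y\ne y'}\pi_y\pi_{y'},\qquad r=2k+\frac{AL_0}B,\qquad\gamma=\frac{2kB}{L_0}.$$
*Let $b(t)=\gamma(\varepsilon+t)$ and $q=1/r-m/N\ge0$. In the sequential model, with costs measured by $\ell^*$, every equilibrium satisfies*
$$\mathrm{cost}\le r\,\mathrm{OPT}_q+\gamma\varepsilon L_0.$$

For $d=2$ and the uniform prior, $r=2+A/\alpha$. This gives the following values.

| Loss | $A$ | $\alpha$ | $r$ |
|---|---|---|---|
| quadratic, $(1-p_y)^2$ | $3\sqrt3/16$ | $1/4$ | $<3.30$ |
| logarithmic, $-\ln p_y$ | $1$ | $\ln2$ | $<3.45$ |
| error of the best guess | $1$ | $1/4$ | $6$ |

*Proof.* Fix a $q$-plan $\mu$, and let $D$ be its time-integrated $\ell^*$-loss. For a pair $e=\{y,y'\}$, let $\kappa_{a,e}$ be the strength of $a$ for those two outcomes. Put $\Lambda_e(t)=\sum_a\mu_a\kappa_{a,e}F_a(t)$.

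The plan's posterior $p$ at time $t$ satisfies $\mathbb E\sqrt{p_yp_{y'}}=\sqrt{\pi_y\pi_{y'}}\,e^{-\Lambda_e(t)}$. By (4) and Jensen's inequality, its expected $\ell^*$-loss is at least $Be^{-2\Lambda_e(t)}$. So $s=D/B$ satisfies $s\ge\int_0^1e^{-2\Lambda_e}$ for every $e$.

Write $\ell=\sum_e\ell_e$. Here $\ell_e(p,y)=\sqrt{p_{y'}/p_y}$ if $e=\{y,y'\}$, and $\ell_e(p,y)=0$ if $y\notin e$. Let $L_e(t)$ be the equilibrium expectation of $\ell_e$. As in Lemma 2.1, a Bayes update multiplies each $\ell_e$ by $1-\kappa_{a,e}$ in conditional expectation. At time $t$ it therefore earns at least $b(t)\kappa_{a,e}L_e(t)$, for any chosen $e$.

Suppose $s<1$. Apply Lemma 4.4 to $2\mu$ with weights $\kappa_{a,e}$, and sum the deviation inequalities as in Lemma 4.5. This gives
$$\gamma\int_s^1L_e\le2\big(K(\mu)+qU\big).$$
The proofs of Lemmas 4.2 and 4.3 apply unchanged. Summing over $e$ and adding Lemma 4.2,
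$$\int_0^1L\le\frac{L_0D}B+\frac{2k\big(K(\mu)+qU\big)+mU/N}\gamma.$$
If $s\ge1$, this follows from Lemma 4.2 alone.

By (4), Lemma 4.3 and (P2),
$$\mathrm{cost}\le(A+\gamma)\int_0^1L+\gamma\varepsilon L_0-U.$$
Our choice of $\gamma$ gives $(A+\gamma)L_0/B=2k(A+\gamma)/\gamma=r$. Hence
$$\mathrm{cost}\le r\big(D+K(\mu)\big)+\gamma\varepsilon L_0+\Big(r\big(q+\tfrac m{2kN}\big)-1\Big)U,$$
and the last term is nonpositive. ∎

### 5.4 Common News

Spectators at a match all learn the same fact, so their signals are not conditionally independent. Suppose that every non-null source delivers one common signal $X$. Allow any finite outcome space and any proper loss $\ell$ that is finite at $\pi$. Let the market use $\ell$, and measure losses in excess of the loss of the posterior $p^X$.

**Corollary 5.3.** *Theorems 4.1 and 5.1 hold in this setting.*

*Proof.* Let $\bar\ell(p,X)=\mathbb E[\ell(p,Y)-\ell(p^X,Y)\mid X]\ge0$. Play is independent of $Y$ given $X$, so replacing $\ell(p,Y)$ by $\bar\ell(p,X)$ changes no expected reward. An informed agent who moves the price to $p^X$ reduces $\bar\ell$ to zero. Thus Lemma 2.1 and (1) hold with $\kappa_a=1$ for the non-null sources. The proofs use nothing else about the loss beyond nonnegativity and properness. ∎

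## 6 Equilibria and an Example

We return to the binary model of Section 2.

**Theorem 6.1.** *Let $b$ be a positive multiple of the ramp or the tent. Assume every $F_a$ is continuous on $[0,1]$, where $F_a(0)>0$ is allowed. Then an equilibrium exists in the one-trade regime. One also exists in the open regime if both of the following hold:*

1. *some type with $n_\theta\ge m$ has only the null source;*
2. *every informative source with $F_a(0)>0$ costs at least $b(0)$.*

The trading times are explicit. Let $g$ be continuous on $[0,1]$ and positive on $(0,1)$. For a plan $\mu$ whose $\Lambda$ is continuous on $[0,1]$, define
$$v(t)=\max_{t'\ge t}g(t')e^{-\Lambda(t')},\qquad x(t)=\sup_{t'\le t,\ t'<1}\max\Big\{0,\ \ln\frac{g(t')}{v(t')}\Big\}.$$
Give each informed agent a rank $Z$ as in Lemma 4.4, with $w_a=\kappa_a$. He trades at
$$\sigma=\min\{t:x(t)\ge Z\}.$$
Thus $x(t)$ is the strength that has reached the market by time $t$, and $v(t)$ is the value of holding one unit of strength at that time.

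**Lemma 6.2.** *Suppose $g(0)\le v(0)$. Then $x$ is continuous, $x(0)=0$, and $ge^{-x}\le v$. The law of $\sigma$, weighted by $\mu_a\kappa_a$, is $dx$. For each source with $\mu_a\kappa_a>0$, an agent whose signal arrives at time $T$ almost surely has $\sigma\ge T$ and $g(\sigma)e^{-x(\sigma)}=v(T)$.*

Appendix A proves both statements, with $g=b$ in the theorem.

**Example.** Take the Tent Market in the one-trade regime. Let there be one informative source, with strength $\kappa$, cost $c$ and uniform latency, and enough agents that some stay idle. Then $\Lambda(t)=\lambda t$, where $\lambda/\kappa$ is the expected number of buyers.

For $\lambda\ge2$, nobody trades before time $1/(e\lambda)$. A backlog of signals is released until time $1/\lambda$, and after that everyone trades on arrival. As $c\to0$, zero profit gives
$$\frac c\kappa=L_0\int_0^1v\sim\frac{3L_0}{e\lambda^2}.$$
The delay $L_0\int_0^1e^{-x}$ and the effort $\lambda c/\kappa$ are each asymptotic to $3L_0/(e\lambda)$. The optimum is asymptotic to $2\sqrt{L_0c/\kappa}$. The ratio therefore tends to $\sqrt{3/e}\approx1.05$.

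## A Proofs of Section 6

*Proof of Lemma 6.2.* The function $v$ is continuous, nonincreasing and positive on $[0,1)$, and $g/v\le e^\Lambda$ there. So $x$ is continuous and $x\le\Lambda$. We have $x(0)=0$ by hypothesis, and $ge^{-x}\le v$ by definition and continuity.

Almost surely $T<1$. Let $t^*\ge T$ attain the maximum defining $v(T)$. Then $v$ is constant on $[T,t^*]$, and
$$g(t^*)e^{-x(t^*)}\le v(t^*)=g(t^*)e^{-\Lambda(t^*)}.$$
As $g(t^*)>0$, this gives $x(t^*)\ge\Lambda(t^*)\ge Z$. So $\sigma$ exists and $\sigma\le t^*$.

Almost surely $\Lambda(t)<Z$ for all $t<T$, so $\sigma\ge T$. The weighted law of $Z$ is Lebesgue measure, and $\sigma\le t$ exactly when $Z\le x(t)$. So the weighted law of $\sigma$ is $dx$.

Finally, almost surely $Z>0$ and $\sigma<1$. The running maximum $x$ first reaches $Z$ at $\sigma$, so $x(\sigma)=\ln(g(\sigma)/v(\sigma))$. Hence $g(\sigma)e^{-x(\sigma)}=v(\sigma)=v(T)$. ∎

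*Proof of Theorem 6.1.* Take $g=b$ and define
$$V_a(\mu)=L_0\kappa_a\int_{[0,1]}v\,dF_a.$$
This is continuous in $\mu$. By Kakutani's theorem, there is a plan with $\sum_{a\in A_\theta}\mu_a=n_\theta$ for all $\theta$ in which each type uses only maximizers of $V_a(\mu)-c_a$.

We check that $b(0)\le v(0)$. This is trivial if $\varepsilon=0$. Otherwise, $v(0)<b(0)$ would force $\Lambda(0)>0$. Some informative source with $F_a(0)>0$ would then be used although $V_a<b(0)\le c_a$. That is impossible, because the null source yields zero.

Let agents choose sources according to $\mu$, and let informed agents apply the Bayes update at their times $\sigma$. Trading times are independent of $Y$, so the price is the public posterior and $L(t)=L_0e^{-x(t)}$. By Lemmas 2.1 and 6.2, a buyer of a source in use earns $V_a$. It remains to show that no strategy using any source $a$ earns more than $V_a$.

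**One-trade regime.** A trade made without a signal has nonpositive expected reward. Now condition on the arrival time $T$, and fix a signal value $\xi$. The deviator's trading time on receiving $\xi$ is a stopping time $\sigma_\xi\ge T$ of the public history and his own coins.

At a history with price $p$, the probability of $\xi$ times his best conditional expected reward is
$$b(t)\sqrt{p_0p_1}\,\Big(\sqrt{f_a(\xi\mid0)}-\sqrt{f_a(\xi\mid1)}\Big)^2.$$
By Lemma 2.1, $e^{x(t)}\sqrt{p_0(t)p_1(t)}$ is a bounded martingale starting at $L_0/2$. Also $b(t)e^{-x(t)}\le v(T)$ for $t\ge T$. Apply optional stopping and sum over $\xi$. The squares sum to $2\kappa_a$, so he earns at most $L_0\kappa_av(T)$. Averaging over $T$ gives $V_a$.

**Open regime.** Let $t_0$ be the first time at which $b(t_0)=v(0)$. On $[0,t_0]$ we have $v=v(0)$ and $x=0$. For both the ramp and the tent, $b/v$ is nondecreasing. Hence $be^{-x}=v$ on $[t_0,1]$, and there
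$$dx-d\ln b=-d\ln v\ge0.$$

We add *guards*. Agents of the type in condition 1 choose random times that form a Poisson process of intensity $d\ln b$ on $[0,t_0]$. Each resets the price to $\pi$ at his time. The required mass is $\ln(b(t_0)/b(0))\le m$. On the equilibrium path these trades change nothing. Informed agents apply their updates at their scheduled times whatever the history.

Let $G(t)$ be a deviator's cumulative reward, and let $R(t)=b(t)\ell(p(t),Y)$. Condition on $Y$ and on his private randomness. The other agents' rewards have compensator $(R-b\,\ell(\pi,Y))\,d\ln b$ before $t_0$. By Lemma 2.1, they have compensator $R\,dx$ afterwards. The accounting of Lemma 4.3 then shows that
$$G(t)+R(t)+\int_{t_0}^{\max(t,t_0)}R\,(-d\ln v)-b(\min(t,t_0))\,\ell(\pi,Y)$$
is a local martingale starting at zero. His volume is integrable, so this process is bounded below by an integrable random variable. It is therefore a supermartingale, and
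$$\mathbb EG(1)\le L_0v(0)-\mathbb ER(1)-\int_{t_0}^1\mathbb ER(t)\,(-d\ln v).$$

The price at time $t$ is a randomized function of the signals that others have traded and of his own signal, if it has arrived. Its expected loss is at least that of the posterior given these signals. So for $t\ge t_0$,
$$\mathbb ER(t)\ge b(t)L_0e^{-x(t)}\big(1-\kappa_aF_a(t)\big)=L_0v(t)\big(1-\kappa_aF_a(t)\big).$$
Substituting and integrating by parts,
$$\mathbb EG(1)\le L_0\kappa_a\Big(v(1)F_a(1)+\int_0^1F_a\,(-dv)\Big)=V_a.\qquad∎$$

## B Proof of Theorem 3.1

Rescale all payoffs so that the principal's expected loss at $\pi$ is 1. Let $\bar g=\max g$. We use instances with one type and one non-null source, which reveals $Y$ with latency distribution $F$.

**An equilibrium.** Given $M\ge1$, put $\Lambda=MF$ and $N=M/q$. Define $v$ and $x$ from $g$ as in Section 6, and give the source the cost $c=\int v\,dF$. Suppose $g(0)\le v(0)$. Let an expected number $M$ of agents buy the source and move the price to $\delta_Y$ at their times $\sigma$.

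After the first such trade, properness leaves no profit for anyone. Before it, silence is uninformative, so an uninformed trade gains nothing. An informed agent who plans to trade at time $t\ge T$ earns at most $g(t)e^{-x(t)}\le v(T)$. By Lemma 6.2, his scheduled time attains this bound. Buying and not buying both give utility zero, so this is an equilibrium. Its loss is $L(t)=e^{-x(t)}$, and its spending is $Mc=\int v\,d\Lambda$.

Now assume that $\mathrm{cost}\le r\,\mathrm{OPT}_q$ in all equilibria, for some finite $r$.

**Step 1: large prizes cause a race.** Let $F$ be uniform on $[t,t+\delta]\subset[0,1)$. Then $\Lambda(0)=0$, so $g(0)\le v(0)$. The delay is at least $t$. Since $ge^{-\Lambda}\le v\le\bar ge^{-\Lambda}$,
$$(1-e^{-M})\min_{[t,t+\delta]}g\le Mc\le\bar g.$$
The plan that hires $\sqrt M$ agents in expectation costs at most $t+\delta+e^{-\sqrt M}+\bar g/\sqrt M$. Letting $M\to\infty$ and then $\delta\to0$ gives $t+g(t)\le rt$. By continuity,
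$$g(t)\le(r-1)\,t\qquad(0\le t\le1).\tag{5}$$
In particular, $g(0)=0$ and $r>1$. This proves the claim about $g(0)>0$.

**Step 2: small prizes cause delay.** Let the latency be zero, so that $c=\bar ge^{-M}$. Let $t^*>0$ maximize $g$. On $[0,t^*]$ we have $v=c$, so (5) gives
$$e^{-x(t)}\ge\min\Big\{1,\frac c{(r-1)t}\Big\}.$$
As $M\to\infty$, the delay is therefore at least
$$\frac c{r-1}\ln\frac{(r-1)t^*}c=(1+o(1))\frac{cM}{r-1}.\tag{6}$$
The spending is $cM$, while $\mathrm{OPT}_q\le cM+e^{-M}=(1+o(1))\,cM$. Thus $r\ge1+1/(r-1)$, which means $r\ge2$.

**Step 3: the whole population.** Let $q=1$, so that $N=M$. Take the instance of Step 2, but make the source free. Everyone still buys it, and the same trading strategies form an equilibrium. By (6), the delay is at least a constant times $Me^{-M}$. But now $\mathrm{OPT}_1=e^{-M}$, so no finite $r$ is possible. ∎
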